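# Sharp Approximability of Threshold Selection for Robust Feature Sets: A Transition at Logarithmic Redundancy

Claude

*Autonomous unpublished manuscript*

**Abstract.** The $(\alpha,\beta)$-THRESHOLD SELECTION problem asks for one threshold per column of a labeled matrix with $m$ rows. After binarization, rows of different classes must disagree in at least $\alpha$ columns, and rows of the same class must agree in at least $\beta$. Cotta, Sloper, and Moscato proved this problem $NP$-complete. We determine, with the exact leading constant, how large $\alpha$ must be for a fixed fraction of it to be efficiently recoverable. Fix a rational $\rho\in[0,1)$ and let $\tau=2/(1-\rho+\rho\ln\rho)$. If a solution exists, $\alpha\ge\tau\ln m$, and $\beta$ is zero or at least $\tau\ln m$, then a deterministic polynomial-time algorithm achieves more than $\rho\alpha$ disagreements and at least $\lfloor\rho\beta\rfloor$ agreements. With any smaller constant in place of $\tau$, achieving the disagreements alone is $NP$-hard, even for two classes. We also find the exact constant for matrices with at most $d$ values per column, for every $d\ge3$.

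## 1 Introduction

Many methods of pattern recognition work on binary features, while the measurements available to them are numerical. Microarray analysis provides a standard example. Each sample is a vector of gene-expression levels with a class label, and each gene is declared active or inactive by comparison with a threshold. Since measurements are noisy, samples of different classes should remain distinguishable by several genes, and samples of one class should share several values. Cotta, Sloper, and Moscato [1] expressed these requirements as follows.

$(\alpha,\beta)$-THRESHOLD SELECTION

- **Input:** An $m\times n$ matrix $M$, a class label for each row, and integers $\alpha,\beta\ge0$.
- **Question:** Are there thresholds $\theta_1,\dots,\theta_n$ such that, when $M_{i,l}$ is replaced by 1 if $M_{i,l}>\theta_l$ and by 0 otherwise,
  - every two rows of different classes disagree in at least $\alpha$ columns, and
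  - every two rows of the same class agree in at least $\beta$ columns?

We call such thresholds an *$(\alpha,\beta)$-selection*. Only the order of the entries in each column matters, so we take them to be rational. We also assume $m\ge2$.

Theorem 3 of [1] states that this problem is $NP$-complete. Its proof uses $\alpha=1$ and a value of $\beta$ that encodes the size of a vertex cover. The experiments in [1], on the other hand, use eight samples and $\alpha=\beta\ge100$. It is therefore natural to ask whether redundancy makes the problem easier. If the data admit very robust thresholds, can we efficiently find thresholds that keep part of this robustness?

We will show that the answer changes at a precise multiple of $\ln m$. In the simplest case, the matrix is known to have an $(\alpha,0)$-selection and we only want to separate the classes, i.e., to find a $(1,0)$-selection. This takes polynomial time if $\alpha\ge2\ln m$. For every fixed $\varepsilon>0$, it is $NP$-hard if we only know that $\alpha\ge(2-\varepsilon)\ln m$. For matrices with three values per column, the change occurs at $\log_2m$ instead.

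The next section states the general result, which covers every fixed rational fraction $\rho<1$ and every number $d\ge3$ of values per column. Sections 3 and 4 prove its two halves. Section 5 derives the optimal constant in the additive error, and classifies the exact problem for fixed parameters.

## 2 The Approximate $(\alpha,\beta)$-Threshold Selection Problem

A matrix is *$d$-level* if each column contains at most $d$ distinct values. We allow $d=\infty$, which imposes no restriction. For $\rho\in[0,1)$, we consider the following task.

$\rho$-APPROXIMATE THRESHOLD SELECTION

- **Input:** A labeled matrix and integers $\alpha,\beta$, with the promise that an $(\alpha,\beta)$-selection exists.
- **Output:** A $(\lfloor\rho\alpha\rfloor+1,\lfloor\rho\beta\rfloor)$-selection.

Its complexity is governed by the following functions on $[0,1]$, where $q=d-1\ge2$ and $0\ln0=0$:
$$
I_d(\rho)=\rho\ln\rho+(q-\rho)\ln\frac{q-\rho}{q-1},\qquad
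I_\infty(\rho)=\rho\ln\rho+1-\rho .
$$
Let also $C_d=2\sqrt{(d-2)/(d-1)}$ and $C_\infty=2$.

**Lemma 1.** *Let $d\in\{3,4,\dots\}\cup\{\infty\}$ and $\rho\in[0,1)$.*

1. *$I_d(\rho)\ge I_\infty(\rho)$, and $I_d(\rho)\to I_\infty(\rho)$ as $d\to\infty$.*
2. *$I_d(\rho)\ge2(1-\rho)^2/C_d^2>0$, and $I_d(\rho)/(1-\rho)^2\to2/C_d^2$ as $\rho\to1$.*

*Proof.* For finite $d$, put $v=(1-\rho)/(q-\rho)$. The second term of $I_d(\rho)$ equals $-(1-\rho)\ln(1-v)/v$. This is at least $1-\rho$, and tends to $1-\rho$ as $v\to0$.

For the second statement, note that $I_d(1)=I_d'(1)=0$. The second derivative is $q/(\rho(q-\rho))$, or $1/\rho$ if $d=\infty$. It decreases on $(0,1]$ and equals $4/C_d^2$ at 1, so Taylor's formula gives both assertions. $\square$

We can now state the main result.

**Theorem 1.** *Fix $d\in\{3,4,\dots\}\cup\{\infty\}$ and a rational $\rho\in[0,1)$, and let $\tau=2/I_d(\rho)$.*

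*(a) $\rho$-APPROXIMATE THRESHOLD SELECTION is solvable in deterministic polynomial time on $d$-level instances in which $\alpha\ge\tau\ln m$, and either $\beta=0$ or $\beta\ge\tau\ln m$. The number of classes is arbitrary.*

*(b) Fix $0<\tau'<\tau$ and any constant $\alpha_0$. Given a $d$-level matrix with two classes and an integer $\alpha\ge\max\{\alpha_0,\tau'\ln m\}$, it is $NP$-hard to distinguish between the following cases:*

- *the matrix has an $(\alpha,\alpha)$-selection;*
- *the matrix has no $(\lfloor\rho\alpha\rfloor+1,0)$-selection.*

Thus, unless $P=NP$, the constant in (a) is optimal, both for $\beta=0$ and for $\beta=\alpha$.

Other work on discretization, such as that of Boros et al. [2] and Kratsch et al. [3], minimizes the total number of thresholds and permits several in one column. The closest earlier hardness result known to us comes from satisfiability. Austrin, Guruswami, and Håstad [4] proved that, for each fixed $g\ge1$, it is $NP$-hard to distinguish unsatisfiable $(2g+1)$-CNF formulas from those in which $g$ literals of every clause can be satisfied simultaneously. Brandts, Wrochna, and Živný [5] extended this to larger domains.

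A CNF formula is easily written as a 3-level matrix. One class consists of an all-1 row. The other has a row for each clause, with 2 for a positive literal, 0 for a negative literal, and 1 elsewhere. Hence [4] already gives the gap between $\alpha$ and 0 for constant $\alpha$. Theorem 1 extends this gap to the point at which it becomes tractable, and does so for every fixed ratio. It resembles the tight logarithmic bounds for SET COVER [6] and DOMATIC NUMBER [7]. An additional difficulty here is that $m$ rows generate up to $\binom m2$ strongly dependent constraints, and a tight reduction has to exploit this quadratic growth.

## 3 Polynomial-Time Resolution Above the Critical Redundancy

We round a linear relaxation in the manner of Raghavan and Thompson [8], using a pessimistic estimator [9]. Two adjustments are needed to reach the optimal constant. First, the fractional solution is mixed with a uniform choice, as in the MAX SAT algorithms of Goemans and Williamson [10]. Second, the number of columns made constant is controlled by pipage rounding [11], whose combination with concave estimators is developed in [12]. This control lets us preserve agreements without worsening the constant.

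**Theorem 2.** *There is a deterministic polynomial-time algorithm with the following guarantee. It receives an integer $q\ge2$ in unary, a rational $\rho\in[0,1)$, integers $\alpha,\beta$, and a $(q+1)$-level matrix that has an $(\alpha,\beta)$-selection. Write $I=I_{q+1}(\rho)$. If $\alpha I\ge2\ln m$, and either $\beta=0$ or $\beta I\ge2\ln m$, it returns a $(\lfloor\rho\alpha\rfloor+1,\lfloor\rho\beta\rfloor)$-selection.*

*Proof.* Replace the entries of each column by their ranks, which lie in $\{0,\dots,q\}$. It suffices to consider the *cuts* $a\in\{0,\dots,q-1\}$, meaning the thresholds $a+\frac12$, and the *blank* choice, which makes the column constant.

Let $\mathcal D$ be the set of pairs of rows of different classes. Let $\mathcal E$ be the set of pairs of the same class if $\rho\beta>0$. If $\rho\beta=0$, no agreement is required of the output, and we put $\mathcal E=\emptyset$. A cut *serves* a pair in $\mathcal D$ if it separates its two entries. It serves a pair in $\mathcal E$ if it does not separate them. Let $S_{P,l}$ be the set of cuts of column $l$ that serve the pair $P$.

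Introduce a variable $x_{l,a}\ge0$ for each cut and a variable $y_l\ge0$ for each blank choice. Write $x_l(S)=\sum_{a\in S}x_{l,a}$ and $\mu=\sum_ly_l$. By the promise, the following system is feasible, and we compute a rational solution:
$$
\begin{aligned}
y_l+\sum_ax_{l,a}&=1 &&(1\le l\le n),\\
\sum_lx_l(S_{P,l})&\ge\alpha &&(P\in\mathcal D),\\
\mu+\sum_lx_l(S_{P,l})&\ge\beta &&(P\in\mathcal E).
\end{aligned}
$$

Define
$$
\omega=\frac{\rho(q-1)}{q-\rho},\qquad u=\frac{1-\omega}{q},\qquad \lambda=-q\ln(1-u).
$$
Then $0\le\omega<1$ and $1-u=(q-1)/(q-\rho)$. With the convention $0^0=1$, it follows that
$$
\omega^{-\rho}e^{-\lambda}=e^{-I},\qquad e^{-\lambda}\ge(1-1/q)^q\ge\tfrac14 . \tag{1}
$$
Let
$$
\kappa_0=\frac{\lambda(1-u)}{1-\omega}=1-\sum_{k\ge1}\frac{u^k}{k(k+1)},
$$
and let $\kappa$ be the rational number obtained by truncating the sum at $k=8n$. Then $0<\kappa_0\le\kappa<1$ and $\kappa-\kappa_0\le1/(8n)$. We give cut $a$ of column $l$ the probability
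$$
p_{l,a}=\kappa x_{l,a}+\frac{1-\kappa}{q}.
$$
The remaining probability, $z_l=\kappa y_l$, goes to the blank choice.

*Claim (1).* For every column $l$ and every set $S$ of cuts,
$$
1-(1-\omega)p_l(S)\le\Bigl(1+\frac1{2n}\Bigr)e^{-\lambda x_l(S)}.
$$

*Proof.* This is clear if $S$ is empty. Otherwise let $\xi=x_l(S)\in[0,1]$. We have
$$
p_l(S)\ge\frac1q+\kappa\Bigl(\xi-\frac1q\Bigr)\ge\frac1q+\kappa_0\Bigl(\xi-\frac1q\Bigr)-\frac1{8n}.
$$
Using $1-u=e^{-\lambda/q}$ and the inequality $1-x\le e^{-x}$, we obtain
$$
1-(1-\omega)p_l(S)\le(1-u)\Bigl(1-\lambda\bigl(\xi-\tfrac1q\bigr)\Bigr)+\frac1{8n}\le e^{-\lambda\xi}+\frac1{8n}.
$$
The claim follows because $e^{-\lambda\xi}\ge1/4$ by (1).

*Claim (2).* If $\rho>0$, then $\omega^\kappa\le e^{-\lambda}$.

*Proof.* Since $q\ge2$, we have $1-u\ge(1+\omega)/2$. The elementary inequality $\ln(1/\omega)\ge2(1-\omega)/(1+\omega)$, valid on $(0,1]$, now gives
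$$
\kappa\ln\frac1\omega\ge\kappa_0\,\frac{2(1-\omega)}{1+\omega}=\frac{2\lambda(1-u)}{1+\omega}\ge\lambda .
$$

Let $Z=\lfloor\kappa\mu\rfloor=\lfloor\sum_lz_l\rfloor$. This number stays fixed from now on. Define
$$
F_P=\prod_{l=1}^n\bigl(1-(1-\omega)p_l(S_{P,l})\bigr),\qquad
\Phi=\sum_{P\in\mathcal D}\omega^{-\lfloor\rho\alpha\rfloor}F_P+\sum_{P\in\mathcal E}\omega^{Z+1-\lfloor\rho\beta\rfloor}F_P .
$$

*Claim (3).* $\Phi<1$.

*Proof.* By Claim (1) and equation (1), a term of the first sum is at most
$$
\sqrt e\,\omega^{-\rho\alpha}e^{-\lambda\alpha}=\sqrt e\,e^{-I\alpha}\le\sqrt e/m^2 .
$$
By Claims (1) and (2), a term of the second sum is at most
$$
\sqrt e\,\omega^{\kappa\mu-\rho\beta}e^{-\lambda(\beta-\mu)}\le\sqrt e\,e^{-I\beta}\le\sqrt e/m^2 .
$$
There are fewer than $m^2/2$ terms, and $\sqrt e<2$.

It remains to round. Write $p_l=(1-z_l)r_l$, where $r_l$ is a probability vector on the cuts, and regard $\Phi$ as a function of the $r_l$ and $z_l$. None of the following steps increases $\Phi$.

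1. For each $l$ in turn, replace $r_l$ by a unit vector minimizing $\Phi$. This is valid because $\Phi$ is affine in $r_l$.
2. While two values $z_l,z_{l'}$ are fractional, consider the segment of points $(z_l+\eta,z_{l'}-\eta)$ in $[0,1]^2$. Along it, each $F_P$ is a nonnegative multiple of a product of two affine functions of $\eta$, one nondecreasing and one nonincreasing. Hence $\Phi$ is concave on the segment. Move to the endpoint with the smaller value. This makes one more coordinate integral and preserves $\sum_lz_l$.
3. Now at most one $z_l$ is fractional, and exactly $Z$ of them equal 1. Set the fractional one, if any, to 0. This is valid because $\Phi$ is nondecreasing in each $z_l$.

Make the $Z$ columns with $z_l=1$ blank, and use the cut indicated by $r_l$ in each of the others. If $X_P$ of these cuts serve $P$, then $F_P=\omega^{X_P}$. Every term of $\Phi$ is less than 1. Therefore $X_P\ge\lfloor\rho\alpha\rfloor+1$ for $P\in\mathcal D$, and $X_P+Z\ge\lfloor\rho\beta\rfloor$ for $P\in\mathcal E$, as required.

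All computations are rational. The exponents occurring in $\Phi$ are integers of absolute value at most $n+1$, and step 2 preserves a common denominator of the $z_l$. Hence the running time is polynomial. $\square$

For finite $d$, Theorem 1(a) is the case $q=d-1$. For $d=\infty$, take $q=m$ and use $I_{m+1}\ge I_\infty$.

## 4 Hardness of Threshold Selection Below the Critical Redundancy

The reduction starts from the following problem.

LABEL COVER with gap $\eta$

- **Input:** A bipartite graph $(U,V,E)$ without isolated vertices, and a map $\pi_e:\Sigma\to\Sigma$ for each edge. A labeling $\sigma:U\cup V\to\Sigma$ satisfies $e=(u,v)$ if $\pi_e(\sigma(u))=\sigma(v)$.
- **Question:** Does some labeling satisfy all edges, or does every labeling satisfy at most an $\eta$ fraction of them?

For every $\eta>0$ there is a finite set $\Sigma$ for which distinguishing these cases is $NP$-hard. This is the standard consequence of the PCP theorem [13, 14] and the parallel repetition theorem [15].

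Fix $q\ge2$, identify $\mathbb Z_q$ with $\{0,\dots,q-1\}$, and write $[N]=\{1,\dots,N\}$. For two functions on the same finite set, let $\operatorname{agr}$ denote the fraction of points at which they are equal. A *word* is a function $w:[K]\times[N]\to\mathbb Z_q$. We regard a vector $h\in\mathbb Z_q^K$ as the word $(k,i)\mapsto h_k$. A word $w$ is *$\delta$-far* from $H\subseteq\mathbb Z_q^K$ if
$$
\operatorname{agr}(w,h)\le\frac1q+\delta\qquad\text{for all }h\in H .
$$
Our intermediate problem has a negative case that survives arbitrary duplication of the variables.

$(q,\delta,K)$-LOCAL AGREEMENT

- **Input:** A set $Y$ of variables and a list of *tests*. A test $T$ consists of $K$ distinct variables $y_1,\dots,y_K$ and a set $H_T\subseteq\mathbb Z_q^K$.
- **Question:** Which of the following holds?
  - *Positive case:* some assignment $Y\to\mathbb Z_q$ restricts to a member of $H_T$ on every test $T$.
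  - *Negative case:* for every $N\ge1$ and every $w:Y\times[N]\to\mathbb Z_q$, there is a test $T$ whose word $(k,i)\mapsto w(y_k,i)$ is $\delta$-far from $H_T$.

Its hardness follows by standard methods. We use the long code of Bellare, Goldreich, and Sudan [16], and the kind of list-agreement argument that underlies Feige's reduction [6].

**Lemma 2.** *For every $q\ge2$ and $\delta\in(0,1)$, there is a $K$ such that $(q,\delta,K)$-LOCAL AGREEMENT is $NP$-hard.*

*Proof.* Let $D=\lceil2/\delta\rceil$, $\ell=4D/\delta^2$, and $\eta=(D\ell)^{-2}$. Given an instance of LABEL COVER with gap $\eta$, take
$$
Y=[D]\times U\times\mathbb Z_q^\Sigma,\qquad K=Dq^{|\Sigma|}.
$$
Create a test for each $v\in V$ and each sequence of edges $e_j=(u_j,v)$, $j\in[D]$, with repetitions allowed. Its variables are the triples $(j,u_j,f)$ with $j\in[D]$ and $f\in\mathbb Z_q^\Sigma$. The set $H_T$ consists of the vectors $(j,u_j,f)\mapsto f(a_j)$, where $a_1,\dots,a_D\in\Sigma$ satisfy
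$$
\pi_{e_1}(a_1)=\dots=\pi_{e_D}(a_D).
$$
This takes polynomial time. If $\sigma$ satisfies all edges, then the assignment $(j,u,f)\mapsto f(\sigma(u))$ passes every test.

Suppose now that the negative case fails, so that some $N$ and $w$ give no $\delta$-far word on any test. We construct a labeling that satisfies more than an $\eta$ fraction of the edges.

On the set $\Omega=\mathbb Z_q^\Sigma\times[N]$, define $w_{j,u}(f,i)=w((j,u,f),i)$ and $\chi_a(f,i)=f(a)$. Let $L(u)$ be the set of labels $a$ such that $\operatorname{agr}(w_{j,u},\chi_a)>1/q+\delta/2$ for some $j$.

To bound $|L(u)|$, represent each symbol $b\in\mathbb Z_q$ by the $b$th unit vector of $\mathbb R^q$ minus $(1/q,\dots,1/q)$. The inner product of two functions $\Omega\to\mathbb Z_q$, averaged over $\Omega$, is then their agreement minus $1/q$. All these functions have norm at most 1, and the $\chi_a$ are pairwise orthogonal. Bessel's inequality gives
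$$
\sum_{a\in\Sigma}\bigl(\operatorname{agr}(w_{j,u},\chi_a)-1/q\bigr)^2\le1 .
$$
Hence $|L(u)|\le\ell$.

Every test has a member of $H_T$, given by some $a_1,\dots,a_D$, whose agreement with $w$ exceeds $1/q+\delta$. At least two indices $j$ must satisfy $a_j\in L(u_j)$, since otherwise this agreement would be at most $1/D+1/q+\delta/2\le1/q+\delta$.

Call two edges $e=(u,v)$ and $e'=(u',v)$ *compatible* if $\pi_e(L(u))$ meets $\pi_{e'}(L(u'))$. We have shown that every sequence of $D$ edges at $v$ has compatible edges in two distinct positions. By the union bound, two independent uniform edges at $v$ are compatible with probability at least $1/\binom D2>D^{-2}$. So some edge $e_v=(u_v,v)$ is compatible with more than a $D^{-2}$ fraction of the edges at $v$.

Label each $v$ by a uniform member of $\pi_{e_v}(L(u_v))$ and each $u$ by a uniform member of $L(u)$, all independently. If $L(u)$ is empty, label $u$ arbitrarily. An edge compatible with $e_v$ is satisfied with probability at least $\ell^{-2}$. The expected fraction of satisfied edges therefore exceeds $\eta$. $\square$

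Next we replace each test by a family of counting constraints, whose size determines the constant in Theorem 1. A *probe* is a pair $(c,A)$, where $c$ is a word, called its *center*, and $A\subseteq[K]\times[N]$. The *score* of a word $w$ on this probe is
$$
|\{l\in A: w(l)=c(l)\}|.
$$
Our words will have logarithmic length, so they can all be enumerated. Cygan et al. [17] use a similar enumeration for CLOSEST STRING. Here it is combined with the greedy covering argument of Lovász [18] to keep the family small.

**Lemma 3.** *Fix $q\ge2$, a rational $\rho\in[0,1)$, and $\varepsilon>0$, and let $I=I_{q+1}(\rho)$. There is a $\delta\in(0,1)$ such that, for every fixed $K$ and all sufficiently large integers $g$, the following holds for some $N=O(g)$ computable from $g$. Given any $H\subseteq\mathbb Z_q^K$, one can construct in deterministic time $2^{O(g)}$ a family of probes such that:*

1. *it has at most $e^{(I+\varepsilon)g}$ members, and only $g^{O(1)}$ distinct centers;*
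2. *every $h\in H$ scores at least $g$ on every probe;*
3. *every word that is $\delta$-far from $H$ scores at most $\rho g$ on some probe.*

*The hidden constants and the lower bound on $g$ depend only on $q,\rho,\varepsilon,K$.*

*Proof.* By continuity, we can choose a rational $\delta\in(0,1/(12q))$ such that
$$
J:=\frac{I_{q+1}\bigl(\rho(1-6q\delta)\bigr)-q\ln(1-2q\delta)}{1-6q\delta}<I+\varepsilon . \tag{2}
$$
Put
$$
R=\Bigl\lceil\frac{g}{1/q-6\delta}\Bigr\rceil,\quad N=\lceil R/\delta\rceil,\quad W=KN,\quad j=\lfloor\rho g\rfloor,\quad r=j/R .
$$
Words have $W$ positions. Notice that $R\le\delta W$ and $r\le1/q-6\delta$.

The centers come from the usual pairwise independent sample space. Give the positions distinct binary codes of length $k=\lceil\log_2W\rceil$. For each $(s_0,\dots,s_k)\in\mathbb Z_q^{k+1}$, form the word whose value at the position with code $(b_1,\dots,b_k)$ is $s_0+\sum_ib_is_i$. Let $\mathcal C$ be the list of these $q^{k+1}=g^{O(1)}$ words.

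The symbols of a uniform member of $\mathcal C$ are uniform and pairwise independent, even if $q$ is composite. Indeed, the difference of two symbols contains some $s_i$, $i\ge1$, with coefficient $\pm1$, so it is uniform. The term $s_0$ makes the first symbol uniform and independent of this difference.

Fix a word $w$ that is $\delta$-far from $H$. For a center $c$, write
$$
B=\{l:c(l)=w(l)\},\qquad B_h=\{l:c(l)=h(l)\}.
$$

*Claim (1).* For large $g$, some $c\in\mathcal C$ satisfies the following, the last two inequalities holding for all $h\in H$:
$$
\Bigl|\frac{|B|}{W}-\frac1q\Bigr|\le\delta,\qquad
\frac{|B_h|}{W}\ge\frac1q-\delta,\qquad
\frac{|B_h\setminus B|}{W}\ge\frac1q\Bigl(1-\frac1q\Bigr)-2\delta .
$$

*Proof.* For uniform $c\in\mathcal C$, each of the three fractions is an average of $W$ pairwise independent indicators. Their means are $1/q$, $1/q$, and
$$
\frac{1-\operatorname{agr}(w,h)}q\ge\frac1q\Bigl(1-\frac1q\Bigr)-\delta .
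$$
By Chebyshev's inequality, the probability that any of these fractions deviates from its mean by more than $\delta$ is at most $(1+2q^K)/(4\delta^2W)$. This is less than 1 for large $g$.

Fix such a center, and let $A$ be a uniformly random set of $R$ positions.

*Claim (2).* The probability that $|A\cap B|=j$ is at least
$$
Q:=\frac{(1-2q\delta)^R}{R+1}\exp\Bigl(-\frac RqI_{q+1}(qr)\Bigr).
$$

*Proof.* Draw the positions one at a time. Whatever was drawn before, the next position lies in $B$ with probability at least
$$
\frac{|B|-R}{W}\ge\frac1q-2\delta=\frac1q(1-2q\delta).
$$
Likewise, it lies outside $B$ with probability at least $1-1/q-2\delta\ge(1-1/q)(1-2q\delta)$. The probability in question is therefore at least
$$
(1-2q\delta)^R\binom Rj\Bigl(\frac1q\Bigr)^j\Bigl(1-\frac1q\Bigr)^{R-j}.
$$
Now apply the standard bound $\binom Rjr^j(1-r)^{R-j}\ge1/(R+1)$ and the identity
$$
r\ln(qr)+(1-r)\ln\frac{1-r}{1-1/q}=\frac1qI_{q+1}(qr).
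$$

*Claim (3).* For large $g$, conditionally on $|A\cap B|=j$, the probability that $|A\cap B_h|\ge g$ for all $h\in H$ is at least $1/2$.

*Proof.* Fix $h$ and let $p=|B|/W$. Let $\xi_1$ and $\xi_0$ be the densities of $B_h$ inside and outside $B$, respectively. Claim (1) and $q\ge2$ give
$$
\xi_0\ge\frac{\frac1q(1-\frac1q)-2\delta}{1-\frac1q+\delta}\ge\frac1q-5\delta .
$$
Under the conditioning, $A$ consists of a uniform $j$-subset of $B$ and an independent uniform $(R-j)$-subset of its complement. Thus $|A\cap B_h|$ is a sum of two independent hypergeometric variables, and has variance at most $R/4$. Since $0\le r\le p$, its mean is
$$
R\bigl(r\xi_1+(1-r)\xi_0\bigr)
=R\Bigl(\frac rp\cdot\frac{|B_h|}W+\Bigl(1-\frac rp\Bigr)\xi_0\Bigr)
\ge R\Bigl(\frac1q-5\delta\Bigr)\ge g+\delta R .
$$
Chebyshev's inequality and a union bound over $H$ give failure probability at most $q^K/(4\delta^2R)$. This is at most $1/2$ for large $g$.

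Call a probe $(c,A)$ with $c\in\mathcal C$ and $|A|=R$ *admissible* if every $h\in H$ scores at least $g$ on it. Say that it *catches* the words that score at most $\rho g$. By the three claims, for each $\delta$-far word, a uniformly chosen pair $(c,A)$ is admissible and catches that word with probability at least $Q/(2|\mathcal C|)$. By averaging, every set of $\delta$-far words has at least this fraction of its members caught by a single admissible probe.

Starting with all $\delta$-far words, repeatedly select an admissible probe that catches the most remaining words. There are at most $q^W$ words, so all are caught after at most
$$
1+\frac{2|\mathcal C|\,W\ln q}{Q}
$$
steps. As $g\to\infty$, we have $R/g\to q/(1-6q\delta)$ and $qr\to\rho(1-6q\delta)$. Hence $g^{-1}\ln(1/Q)\to J$. By (2), the number of selected probes is at most $e^{(I+\varepsilon)g}$ for large $g$. Finally, $W=O(g)$, so exhaustive enumeration carries out the whole procedure in time $2^{O(g)}$. $\square$

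We can now build the matrix. We use two independent copies of the variables. A row of one class encodes a probe on the first copy, and a row of the other class encodes a probe on the second. Their scores add up, which doubles the redundancy. Because there are few centers, all combinations of two probes can be represented with only a small increase in $\ln m$.

*Proof of Theorem 1(b).* By Lemma 1, the case $d=\infty$ follows from the case of a sufficiently large finite $d$. So let $q=d-1$ and $I=I_d(\rho)$. Since $\tau'I<2$, we can choose $\varepsilon>0$ with $\tau'(I+2\varepsilon)\le2$. Take $\delta$ from Lemma 3, and then $K$ from Lemma 2.

Consider an instance of $(q,\delta,K)$-LOCAL AGREEMENT of size $\nu\ge2$. Let $g=G\lceil\log_2\nu\rceil$, where $G$ is a sufficiently large integer constant, and put $\alpha=2g\ge\alpha_0$. Apply Lemma 3 to each $H_T$, identifying position $(k,i)$ of the test with $(y_k,i)\in Y\times[N]$.

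If no test receives a probe, there are no $\delta$-far words and the instance cannot be negative. In that case, output an all-0 row and an all-1 row of length $\alpha$, in different classes. Assume from now on that there is a probe.

A *site* is a pair $s=(T,c)$, where $c$ is the center of some probe of $T$. Let $\mathcal A_s$ be the family of sets $A$ such that $(c,A)$ is a probe of $T$. Let $\mathbf c_s$ be the vector indexed by $Y\times[N]$ that equals $c$ on the positions of $T$ and is 0 elsewhere. The matrix has four blocks of columns:

- a *left* block indexed by $Y\times[N]$;
- a *right* block indexed by $Y\times[N]$;
- $g$ *tag* columns for each ordered pair of sites;
- $2g$ columns of zeros.

Let $\operatorname{tag}(s,s')$ be 1 on the tag columns of $(s,s')$ and 0 on all other tag columns. Every ordered pair $(s,s')$, with $s=s'$ allowed, contributes the following *cluster* of rows:
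$$
\begin{aligned}
\text{class 0:}&\quad(\mathbf c_s+\mathbf 1_A,\ \mathbf c_{s'},\ \operatorname{tag}(s,s'),\ \mathbf 0)&&\text{for }A\in\mathcal A_s,\\
\text{class 1:}&\quad(\mathbf c_s,\ \mathbf c_{s'}+\mathbf 1_{A'},\ \operatorname{tag}(s,s'),\ \mathbf 0)&&\text{for }A'\in\mathcal A_{s'} .
\end{aligned}
$$
The additions are over the integers. All entries lie in $\{0,\dots,q\}$, so the matrix is $d$-level.

There are at most $\nu g^{O(1)}$ sites and at most $\nu e^{(I+\varepsilon)g}$ probes. The number of rows is twice the number of sites times the number of probes. Hence, for $G$ large enough,
$$
m\le2\nu^2g^{O(1)}e^{(I+\varepsilon)g}\le e^{(I+2\varepsilon)g}.
$$
This gives $\tau'\ln m\le2g=\alpha$. Since $g=O(\log\nu)$, the construction takes polynomial time.

*(Positive case.)* Let $\varphi:Y\to\mathbb Z_q$ pass every test. Use the threshold $\varphi(y)+\frac12$ on column $(y,i)$ of both the left and the right block, and $\frac12$ on all other columns.

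Two rows of different classes in one cluster disagree in as many columns as the sum of the scores of $\varphi$ on their two probes. This sum is at least $2g$. Two rows in different clusters disagree in $2g$ tag columns. Finally, all rows agree in the $2g$ zero columns. We have an $(\alpha,\alpha)$-selection.

*(Negative case.)* Take arbitrary thresholds. Define $w:Y\times[N]\to\mathbb Z_q$ by $w(l)=\lfloor\theta_l\rfloor\bmod q$, where $\theta_l$ is the threshold of left column $l$. Define $w'$ in the same way from the right block. A threshold separates the integers $b$ and $b+1$ only if its floor is $b$.

There is a test $T$ on which $w$ is $\delta$-far from $H_T$. By Lemma 3, $w$ scores at most $\rho g$ on some probe $(c,A)$ of $T$. Likewise, $w'$ scores at most $\rho g$ on a probe $(c',A')$ of some test $T'$.

In the cluster of the sites $(T,c)$ and $(T',c')$, consider the class-0 row of $A$ and the class-1 row of $A'$. Their entries differ only in the left columns in $A$ and the right columns in $A'$. A left column $l\in A$ yields a disagreement only if $w(l)=c(l)$, and similarly on the right. So these two rows disagree in at most $2\rho g=\rho\alpha$ columns. Hence no $(\lfloor\rho\alpha\rfloor+1,0)$-selection exists. $\square$

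## 5 Additive Error and Fixed Parameters

Letting $\rho$ approach 1 gives a guarantee that needs no assumption on the size of $\alpha$. We state it for $\alpha=\beta$, the setting of the experiments in [1].

**Theorem 3.** *Fix $d\in\{3,4,\dots\}\cup\{\infty\}$. Given $\alpha$ and a $d$-level matrix that has an $(\alpha,\alpha)$-selection, one can find in deterministic polynomial time a $(\gamma,\gamma)$-selection with*
$$
\gamma\ge\alpha-C_d\sqrt{\alpha\ln m}-2 .
$$
*Unless $P=NP$, no constant smaller than $C_d$ can replace it. This remains true if there are two classes, only a $(\gamma,0)$-selection is requested, and the final 2 is replaced by any constant.*

*Proof.* Assume $\alpha\ge1$, and compute an integer $\Delta$ between $C_d\sqrt{\alpha\ln m}$ and $C_d\sqrt{\alpha\ln m}+2$. If $\Delta>\alpha$, then $\gamma=0$ suffices. Otherwise put $\rho=1-\Delta/\alpha$. By Lemma 1,
$$
\alpha I_d(\rho)\ge\frac{2\Delta^2}{C_d^2\alpha}\ge2\ln m .
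$$
Theorem 2, with $q=d-1$ for finite $d$ and $q=m$ otherwise, gives $\gamma=\alpha-\Delta$.

Now let $0<C<C'<C_d$. By Lemma 1, there are a rational $\rho<1$ and a number $\tau'<2/I_d(\rho)$ such that $(1-\rho)\sqrt{\tau'}=C'$. On the instances of Theorem 1(b),
$$
\alpha-C\sqrt{\alpha\ln m}\ge\alpha-\frac{C\alpha}{\sqrt{\tau'}}=\rho\alpha+\Bigl(1-\frac C{C'}\Bigr)(1-\rho)\alpha .
$$
For large $\alpha_0$, the last term exceeds any given constant. An algorithm with constant $C$ would therefore find a $(\lfloor\rho\alpha\rfloor+1,0)$-selection in the positive case. Checking its output would distinguish the two cases. $\square$

For unrestricted matrices the optimal constant is thus 2, and for three levels it is $\sqrt2$.

Cotta, Sloper, and Moscato [1] proposed looking for subclasses of the exact problem that are fixed-parameter tractable. Taking $\rho=0$ shows what happens when $\alpha$, $\beta$, and $d$ are bounded. The hardness in this last statement can also be obtained from the simple encoding of formulas described in Sect. 2.

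**Corollary 1.** *Fix $\alpha,\beta\ge0$ and $d$. On $d$-level matrices, $(\alpha,\beta)$-THRESHOLD SELECTION is $NP$-complete if $\alpha\ge1$ and $d\ge3$, even with two classes. It is solvable in polynomial time in all other cases.*

*Proof.* Membership in $NP$ is shown in [1]. Apply Theorem 1(b) with $\rho=0$ and $\alpha_0=\max\{\alpha,\beta\}$. Its positive matrices have an $(\alpha,\beta)$-selection, and its negative matrices have no $(1,0)$-selection.

If $\alpha=0$, it is optimal to make every column blank. If $d\le2$, we may take the matrix to be binary, and a selection amounts to a set of columns to be made blank. When such a set works and has more than $\beta$ members, any $\beta$ of its members work as well. It therefore suffices to try the sets of size at most $\beta$. $\square$

In particular, unless $P=NP$, the problem is not fixed-parameter tractable for $\alpha$, $\beta$, $d$, and the number of classes taken together.

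## 6 Conclusions

We have strengthened the $NP$-completeness of threshold selection to a matching pair of approximation bounds. For $d\ge3$ levels, a fixed rational $\rho\in[0,1)$, and $\beta\in\{0,\alpha\}$, recovering more than a $\rho$ fraction of the promised disagreements passes from $NP$-hard to polynomial at $\alpha=2\ln m/I_d(\rho)$, to leading order. Both the algorithm and the reduction are deterministic.

Some questions remain. Theorem 3 identifies the best constant valid over all instances, but does not exclude a smaller additive error when $\alpha$ grows much faster than $\ln m$. Our hardness proof needs three levels, so the approximability of binary matrices with unbounded $\beta$ is not settled here. Finally, we have not limited the number of genes used. It would be interesting to determine the exact trade-off between robustness and the size of the selected feature set.
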